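\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{notation}{Notation}

\newcommand{\dist}{\mathrm{dist}}
\newcommand{\fE}{\mathfrak E}
\newcommand{\fL}{\mathfrak L}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{Routing open shop with several machines:\\ additive optima localization and normality of random instances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the routing open shop, $m$ machines leave a depot, process $n$ jobs located in a transportation network, and return. We study how far the optimal makespan can exceed the standard lower bound, in units of the longest operation $p$. For every fixed $m\ge3$ the worst excess is $\Theta(p\sqrt n)$, and this order is reached on cycles. On trees the excess is at most $3p$ for three machines. For four machines its worst value on trees is $\Theta(p\log\nu)$, where $\nu=n+T^*/p$ and $T^*$ is the length of an optimal tour. For every fixed $m\ge5$ it is at least logarithmic and at most polylogarithmic in $\nu$.

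An instance is called normal if its excess is zero. We prove that, for fixed $m$ and arbitrary networks, a random instance is normal with probability tending to one. Here the vectors of processing times of the jobs are independent and identically distributed, have finite second moments, and have no two coordinates that are almost surely equal. Given an optimal tour, all our schedules are built in polynomial time (expected polynomial time for the bound on trees with $m\ge4$).
\end{abstract}

\noindent\textbf{Keywords:} scheduling; routing open shop; standard lower bound; optima localization; normal instance; absolute performance guarantee; probabilistic analysis

\section{Introduction}

In the open shop problem each of $n$ jobs needs one operation on each of $m$ machines. The operations of a job may be done in any order, but not simultaneously, and the makespan is to be minimized. For two machines the optimum always equals the larger of the maximal machine load $\ell_{\max}$ and the maximal job length \cite{GoSa}. For three or more machines the problem is NP-hard, but the optimum stays close to this bound. If $p$ is the length of the longest operation, then any greedy schedule has makespan at most
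\begin{equation}\label{eq:greedy}
\ell_{\max}+(m-1)p,
\end{equation}
however many jobs there are (Racsm\'any, see \cite{BaFi}). Moreover, the optimum equals $\ell_{\max}$ when the load is large enough \cite{Fi}; it was recently shown that $\ell_{\max}\ge23mp$ suffices \cite{CKK}. It also equals $\ell_{\max}$ when the machine loads differ sufficiently \cite{KoSeCh}.

The \emph{routing open shop} problem $ROm||R_{\max}$ \cite{AvBeCh05,AvBeCh06} places the jobs at the nodes of a network. The machines travel between the jobs, starting and finishing at a depot. The problem contains the metric traveling salesman problem, and it is NP-hard even for two machines and two nodes \cite{AvBeCh06}. Its \emph{standard lower bound} $\bar R$ is at least $\ell_{\max}+T^*$, where $T^*$ is the length of an optimal tour. An instance whose optimum equals $\bar R$ is called \emph{normal}.

Comparing the optimum with $\bar R$ is known as \emph{optima localization}, and the known comparisons are mostly multiplicative. For two machines the ratio is at most $6/5$ on two or three nodes \cite{AvBeCh05,ChLg16}; see \cite{ChKoSe,Ch21} for larger networks. For arbitrary $m$ there is an $O(\log m)$-approximation algorithm \cite{Ko15}. For unit processing times the analogue of \eqref{eq:greedy} holds, since the machines can simply follow one another along a tour \cite[Observation 3.1]{BePy}.

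Chernykh and Lgotina \cite{ChLg19} gave a reduction procedure for two machines on a tree and showed that three of its four outcomes certify normality. They closed by asking whether abnormal outcomes are rare enough to justify the word ``normal'', and by asking for normal classes on a cycle. These questions make sense for any number of machines and any network. How large can the \emph{excess} of the optimum over $\bar R$ be? Is it usually zero? Does it matter that the network is a tree?

\medskip

Our worst-case results are collected in Table~\ref{table:results}, where the size of an instance is measured by $\nu=n+T^*/p$. A bound of the form $f(m)p$, as in \eqref{eq:greedy}, holds on all networks if and only if $m\le2$, and on all trees if and only if $m\le3$. Beyond these thresholds the excess has order $p\sqrt n$ on cycles and is polylogarithmic on trees. The order of growth is determined in all cases except trees with five or more machines, where the power of the logarithm remains open.

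\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|c|}
\hline
Networks&$m=2$&$m=3$&$m=4$&$m\ge5$\\ \hline
trees&$\le1$&$\le3$&$\Theta(\log N)$&$\Omega(\log N)$, $O\bigl((\log N)^{\lceil\log_2m\rceil-1}\bigr)$\\ \hline
cycles, or all&$\le1$&$\Theta(\sqrt N)$&$\Theta(\sqrt N)$&$\Theta(\sqrt N)$\\ \hline
\end{tabular}
\caption{The largest excess, in units of $p$, over instances with $\nu\le N$ and fixed $m$. The column $m=2$ is elementary and is included for comparison.}
\label{table:results}
\end{table}

We also show that the word ``normal'' is justified. Fix $m$, and let the jobs have independent, identically distributed vectors of processing times, with finite second moments and no two coordinates almost surely equal. Then on any network the probability of normality tends to one (Theorem~\ref{theo:random}). On the way we obtain a sufficient condition of normality for all $m$ and all networks (Theorem~\ref{theo:dominant}). On cycles it describes a polynomially solvable class of the kind requested in \cite{ChLg19}.

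Section~\ref{sec:prelim} contains the notation and two simple lemmas. Section~\ref{sec:general} treats arbitrary networks and cycles, and Section~\ref{sec:normal} proves the results on normality. The upper and lower bounds for trees are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}. Section~\ref{sec:conclusion} lists open problems.

\section{Preliminary notes}\label{sec:prelim}

An instance consists of a connected undirected graph $G$ with non-negative edge lengths, a depot $v_0$, machines $M_1,\dots,M_m$ and jobs $J_1,\dots,J_n$. Every job is located at a node, and every node other than the depot contains a job. The operation $O_{ji}$ of job $J_j$ on machine $M_i$ takes $p_{ji}\ge0$ time units and cannot be interrupted. We allow rational data, which can be scaled to integers; in Theorem~\ref{theo:random} the processing times may be real.

A schedule gives each operation a starting time $s_{ji}$ and a completion time $c_{ji}=s_{ji}+p_{ji}$. It is \emph{feasible} if it satisfies two conditions.
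\begin{enumerate}
\item Each machine is at $v_0$ at time $0$, performs its operations one after another, and has at least $\dist(u,v)$ time units for every move from a node $u$ to a node $v$.
\item The intervals $(s_{ji},c_{ji})$ of the operations of each job are pairwise disjoint.
\end{enumerate}
The \emph{makespan} is the time by which all machines can be back at $v_0$. Reversing the direction of time preserves feasibility.

\begin{notation}
We write
\begin{itemize}
\item $\ell_i=\sum_jp_{ji}$ for the load of $M_i$, and $\ell_{\max}=\max_i\ell_i$;
\item $d_j=\sum_ip_{ji}$ for the length of $J_j$, and $v(J_j)$ for its location;
\item $p=\max_{j,i}p_{ji}$, assumed positive;
\item $T^*$ for the length of a shortest \emph{tour}, that is, a closed walk visiting all nodes;
\item $\nu=n+T^*/p$;
\item $R^*_{\max}$ for the optimal makespan.
\end{itemize}
\end{notation}

The standard lower bound \cite{AvBeCh05} is
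\[
\bar R=\max\Bigl\{\ell_{\max}+T^*,\ \max_j\bigl(d_j+2\dist(v_0,v(J_j))\bigr)\Bigr\}.
\]
The \emph{excess} of an instance is $R^*_{\max}-\bar R$, and the instance is \emph{normal} if its excess is zero. Note that $\bar R=\ell_{\max}+T^*$ whenever $d_j\le\ell_{\max}$ for all $j$.

\begin{definition}
A \emph{draft} is a schedule satisfying condition 1. Intervals $[s,c]$ and $[s',c']$ \emph{overlap} if $s<c'$ and $s'<c$. A \emph{collision} is a pair of operations of the same job whose intervals overlap.
\end{definition}

A draft without collisions is feasible.

\begin{lemma}\label{lem:opposite}
Let an interval $A$ end no later than $B$ starts, and let $B'$ end no later than $A'$ starts. Then at most one of the pairs $(A,A')$ and $(B,B')$ overlaps. In particular, two machines that process the jobs in opposite orders have at most one collision.
\end{lemma}

\begin{proof}
Otherwise $\min A'<\max A\le\min B<\max B'\le\min A'$.
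\end{proof}

The \emph{list} of a draft orders its operations by starting time. Ties are broken by completion time, and then in agreement with the sequence of each machine.

\begin{lemma}\label{lem:repair}
If the operations of a draft are postponed by non-negative amounts that do not decrease along the list, the result is a draft with no new collisions. A draft of makespan $R$ with $c$ collisions can be turned in polynomial time into a feasible schedule of makespan at most $R+cp$.
\end{lemma}

\begin{proof}
Take two operations of the same machine, or two non-colliding operations of the same job. The one listed first ends no later than the other starts, and postponing does not shrink the time between them. This proves the first claim. For the second, go through the collisions, and for each one postpone by $p$ its later-listed operation together with the rest of the list.
\end{proof}

Sending two machines around a tour in opposite directions is a familiar device in this area (compare \cite{ChKoSe,ChLg19}). By the two lemmas it shows that the excess is at most $p$ when $m=2$.

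\section{Arbitrary networks and cycles}\label{sec:general}

Fix an optimal tour and number the jobs in the order in which it first reaches them. Let $x_j$ be the length of the tour from the depot up to $J_j$, and put $y_i(j)=p_{1i}+\dots+p_{ji}$. A \emph{forward draft with delay at most $D$} is a draft of the form
\[
s_{ji}=x_j+y_i(j-1)+\delta_{ji},\qquad 0\le\delta_{1i}\le\dots\le\delta_{ni}\le D.
\]
In such a draft $M_i$ is back at the depot by time $\ell_i+T^*+D$.

We treat blocks of consecutive jobs as units. This resembles the job aggregation of \cite{ChLg19}, but several machines may work in a block at once. A block is therefore measured by the headway that the machines need in it.

\begin{definition}
The \emph{width} of the block $Q=\{J_{a+1},\dots,J_b\}$ is
\[
\omega(Q)=\max_{a<j\le b}\ \max_{i,k}\ \Bigl(\bigl(y_i(j)-y_i(a)\bigr)-\bigl(y_k(j-1)-y_k(a)\bigr)\Bigr).
\]
We denote by $\Phi$ the minimum of $\sum_Q\omega(Q)^2$ over all partitions of the jobs into blocks.
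\end{definition}

Taking $i=k$ shows that the width is at least the longest operation of the block, and equality holds for a single job. Hence
\begin{equation}\label{eq:Phi}
p^2\le\Phi\le np^2.
\end{equation}
An optimal partition is found by dynamic programming over the prefixes of the job sequence. The next proof starts from the random initial delays of Leighton, Maggs and Rao \cite{LMR}, in a derandomized form.

\begin{lemma}\label{lem:forward}
Given the tour, a collision-free forward draft with delay at most $2m\sqrt\Phi$ can be built in polynomial time.
\end{lemma}

\begin{proof}
Take an optimal partition and let $H=m\sqrt\Phi$. We give each machine an offset $\theta_i\in[0,H]$. For a block $Q$ beginning with $J_{a+1}$ put $e_i(Q)=\theta_i+y_i(a)$. Call $M_i$ and $M_k$ \emph{close} in $Q$ if $|e_i(Q)-e_k(Q)|<\omega(Q)$, and let $c_Q$ be the number of close pairs.

Choose the offsets one at a time. If $\theta_i$ is uniform in $[0,H]$, then $M_i$ is close in $Q$ to a given earlier machine with probability at most $2\omega(Q)/H$. So some value of $\theta_i$ adds at most $2(i-1)\Phi/H$ to $\sum_Qc_Q\omega(Q)$. The amount added is a weighted sum of indicators of at most $mn$ open intervals, so it is minimized at $0$ or at the right end of one of them. We obtain
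\[
\sum_Qc_Q\omega(Q)\le m^2\Phi/H=H.
\]

Let $D_Q$ be the sum of $c_{Q'}\omega(Q')$ over the blocks $Q'$ preceding $Q$. Sort the machines by $e_i(Q)$, and let $r_i(Q)\le c_Q$ be the number of close pairs of neighbors in this order up to and including $M_i$. For $J_j\in Q$ set
\[
\delta_{ji}=\theta_i+D_Q+r_i(Q)\,\omega(Q).
\]
These delays do not decrease with $j$ and are at most $2H$. The numbers $e_i(Q)+r_i(Q)\omega(Q)$ differ pairwise by at least $\omega(Q)$. By the definition of width, if $M_k$ follows $M_i$ in the sorted order, then $s_{jk}\ge c_{ji}$ for every $J_j\in Q$.
\end{proof}

\begin{theorem}\label{theo:general}
Every instance has a feasible schedule of makespan at most
\[
\ell_{\max}+T^*+2mp\sqrt n,
\]
which can be built in polynomial time from an optimal tour. Conversely, for all integers $m\ge3$ and $h\ge1$ there is an instance on a cycle with $n=6h^2$ and $\nu\le2n$ whose excess is at least $p\sqrt n/20$.
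\end{theorem}

\begin{proof}
The upper bound follows from Lemma~\ref{lem:forward} and \eqref{eq:Phi}.

For the lower bound it suffices to take $m=3$, since machines with zero processing times can be added. Let $G$ be the cycle $(v_0,v_1,\dots,v_n)$ with unit edges, and place $J_j$ at $v_j$. Divide the jobs into $h$ consecutive \emph{waves}, each made of six runs of $h$ jobs. In the six runs the slow machine is $M_1,M_2,M_3,M_3,M_2,M_1$, respectively. An operation takes 2 units on the slow machine and 1 unit on the others. Then $p=2$, all loads are $8h^2$, and $\bar R=8h^2+n+1$. For any $i\ne k$, the difference $y_i(j)-y_k(j)$ takes both values $h$ and $-h$ in every wave.

Put $D=h/4$ and suppose that a feasible schedule has makespan less than $\bar R+D$. Unroll the route of a machine into a walk on $\mathbb Z$ starting at $0$. It visits all residues modulo $n+1$ and is shorter than $n+1+D\le2n$, so it ends at $\pm(n+1)$. Two machines, $M_i$ and $M_k$, have the same sign. By reversing time we may assume that it is positive.

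Each of these two machines makes fewer than $D/2$ backward steps. Call a wave \emph{clean} if neither of them makes a backward step along an edge incident to a node of the wave. More than $h-2D=h/2$ waves are clean. Both machines visit the nodes of a clean wave once each, in increasing order.

Let $J_j$ belong to a clean wave. The walk of $M_i$ stays in $(-D/2,j]$ until $J_j$ is completed, and in $[j,n+1+D/2)$ afterwards. So by time $c_{ji}$ it has omitted fewer than $D/2$ of the jobs $J_1,\dots,J_j$ and has processed fewer than $D/2$ other jobs. Its travel and idle time so far total between $j$ and $j+D$. Hence
\[
-D<c_{ji}-j-y_i(j)<2D,
\]
and the same holds for $M_k$. Since $3D<h$, the difference $c_{ji}-c_{jk}$ changes sign in every clean wave.

Suppose, say, that $M_i$ is the first at $J_j$ and $M_k$ is the first at $J_{j+1}$. Between $c_{ji}$ and $s_{j+1,i}$, machine $M_k$ processes both jobs and crosses one edge, while $M_i$ only crosses that edge. So $M_i$ is idle for at least 2 units. Over all clean waves the two machines are idle for more than $h$ units, although each is idle for less than $D$. This contradiction shows that the excess is at least $h/4\ge p\sqrt n/20$.
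\end{proof}

\section{Sufficient conditions of normality}\label{sec:normal}

To reach $\ell_{\max}+T^*$, the most loaded machine must never wait. We send it around the tour against all the others.

\begin{lemma}\label{lem:dominant}
Suppose that $M_2,\dots,M_m$ have a collision-free forward draft with delay at most $D$, and that $\ell_1\ge\ell_i+D+2(m-1)p$ for all $i>1$. From this draft one can build in polynomial time a feasible schedule of makespan $\ell_1+T^*$.
\end{lemma}

\begin{proof}
Let $M_1$ process $J_n,\dots,J_1$ along the reversed tour without idle time. In the list of the given draft find the first operation $O_{ji}$ that collides with $M_1$. Postpone it, and the rest of the list, by $2p$. Now $O_{ji}$ starts after $M_1$ has completed $J_n,\dots,J_j$, so no later operation of $M_i$ can collide with $M_1$. Continue along the list in the same way. There is at most one postponement for each of $M_2,\dots,M_m$, and by Lemma~\ref{lem:repair} no collision arises among these machines. Machine $M_i$ returns by time $\ell_i+T^*+D+2(m-1)p\le\ell_1+T^*$.
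\end{proof}

\begin{theorem}\label{theo:dominant}
If the largest machine load exceeds every other load by at least $4m\sqrt\Phi$, and in particular if it does so by at least $4mp\sqrt n$, then the instance is normal. An optimal schedule can be built in polynomial time from the optimal tour used to define $\Phi$.
\end{theorem}

\begin{proof}
Remove the most loaded machine from the draft of Lemma~\ref{lem:forward}, and apply Lemma~\ref{lem:dominant} and \eqref{eq:Phi}.
\end{proof}

An optimal tour of a cycle or a tree is easy to find, so on these networks the theorem gives a polynomially solvable normal class. For $m\ge4$ the order $p\sqrt n$ cannot be lowered. Indeed, add to the instance of Theorem~\ref{theo:general} a fourth machine of load $8h^2+h/5$ with operations of length at most 2. The resulting instance is still not normal.

In a random instance with equal means, the loads differ by amounts of order $\sqrt n$. This is the same order as the worst-case delay, so the estimate \eqref{eq:Phi} is not enough to prove normality. We show that for such instances $\Phi=o(n)$.

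We use two standard facts about a sequence of independent, identically distributed random vectors.
\begin{itemize}
\item \emph{Kingman's theorem} \cite{Ki}. Let $F(a,b)\ge0$ be a function of the terms $a+1,\dots,b$, the function itself depending only on $b-a$. If $F(a,c)\le F(a,b)+F(b,c)$ and $\mathbb E\,F(0,1)<\infty$, then $F(0,n)/n$ converges almost surely to a constant.
\item \emph{Donsker's theorem} (see \cite{Bi}). Let the terms have finite second moments, and let $S_j$ be their centered partial sums. Then $\max_{j\le n}\|S_j\|_\infty/\sqrt n$ converges in distribution to $\max_{t\le1}\|B(t)\|_\infty$, where $B$ is a linear image of a standard Brownian motion. For every $\eta>0$ this limit is less than $\eta$ with positive probability.
\end{itemize}

\begin{theorem}\label{theo:random}
Fix $m$ and a distribution of a non-negative vector $(\xi_1,\dots,\xi_m)$ with finite second moments, such that $\Pr(\xi_i=\xi_k)<1$ for all $i\ne k$. For each $n$ choose any network and any locations of $n$ jobs, and then draw the vectors $(p_{j1},\dots,p_{jm})$ independently from this distribution. With probability tending to $1$ as $n\to\infty$, the instance is normal, and an optimal schedule is found from a given optimal tour in a polynomial number of arithmetic operations.
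\end{theorem}

\begin{proof}
The numbering of the jobs along the tour does not depend on the processing times. We may therefore regard the job vectors as the first $n$ terms of one infinite sequence. Divide the machines into classes according to the mean $\mathbb E\,\xi_i$.

Consider one class, with mean $\mu$. Let $F(a,b)$ be the value of $\Phi$ for its machines and the jobs $J_{a+1},\dots,J_b$. Partitions can be concatenated, so $F$ is subadditive, and $F(0,1)\le\max_ip_{1i}^2$ is integrable. Thus $F(0,n)/n$ converges almost surely to a constant $\gamma$. The partition with a single block gives
\[
\sqrt{F(0,n)}\le\mu+2\max_i\max_{j\le n}|y_i(j)-\mu j|,
\]
where $i$ ranges over the class. By Donsker's theorem, $\liminf_n\Pr\bigl(F(0,n)\le9\eta^2n\bigr)>0$ for every $\eta>0$. Since $\gamma$ is a constant, it follows that $\gamma\le9\eta^2$ for every $\eta$, and so $\gamma=0$. By Lemma~\ref{lem:forward}, the class has a collision-free forward draft whose delay is almost surely $o(\sqrt n)$.

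Next we combine the classes. Let $\Xi$ be the supremum of $y_i(j)-y_k(j-1)$ over all $j\ge1$ and all $i,k$ with $\mathbb E\,\xi_i<\mathbb E\,\xi_k$; put $\Xi=0$ if there is only one class. By the strong law of large numbers, $\Xi$ is almost surely finite. Number the classes by increasing mean, and let $D_t$ be the delay of class $t$. Shift the draft of class $t$ by $\sum_{t'<t}(D_{t'}+\Xi)$. Then every job is completed by the machines of an earlier class before a machine of a later class starts it. We obtain a collision-free forward draft for all machines, with delay $D=o(\sqrt n)$ almost surely. Also $p=o(\sqrt n)$ almost surely, because the second moments are finite.

For $i\ne k$, the quantity $|\ell_i-\ell_k|/\sqrt n$ tends to infinity if the means differ. Otherwise it converges in distribution to the absolute value of a non-degenerate normal variable. Hence, with probability tending to $1$, any two loads differ by at least $D+2(m-1)p$. Remove the most loaded machine from the draft and apply Lemma~\ref{lem:dominant}.

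The algorithm need not know the distribution. It can try all ordered partitions of the $m$ machines into classes, computing $\Xi$ over $j\le n$ only.
\end{proof}

The last assumption on the distribution cannot simply be dropped. Take three machines and unit operations on a cycle with unit edges, an empty depot and one job at every other node. A schedule of makespan $\bar R$ would bring two machines to the same first job at the same time.

\section{Upper bounds on a tree}\label{sec:upper}

Let $G$ be a tree and $n\ge2$. Hang every job on its own edge of length zero, split the nodes with more than two children by edges of length zero, and suppress the nodes with one child. This changes neither $T^*$ nor the distances between the jobs and the depot. We obtain a binary tree whose leaves are the jobs and whose root is joined to the depot by an edge, possibly of length zero.

A \emph{traversal} is specified by choosing at each inner node which child is served first. Every traversal is an optimal tour. The opposite choices at all nodes give the opposite order of the jobs.

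We begin with three machines. Two of them can work as a flow shop along a common traversal, in the spirit of \cite{AvBe96}.

\begin{theorem}\label{theo:three}
For three machines on a tree, a feasible schedule of makespan at most $\ell_{\max}+T^*+3p$ can be built in polynomial time.
\end{theorem}

\begin{proof}
Assume that $\ell_1\le\ell_2$. Let $\beta(v)$ be the sum of $p_{j1}-p_{j2}$ over the jobs below $v$. At every inner node serve first the child with the smaller value of $\beta$.

We claim that every prefix sum of $p_{j1}-p_{j2}$ below $v$ is at most $\max\{0,\beta(v)\}$. This is clear for a leaf. If $v$ has children $a$ and $b$, served in this order, then by induction the prefix sums are at most $\max\{0,\beta(a),\beta(v)\}$. If $\beta(a)>0$, then $\beta(b)>0$ and so $\beta(a)<\beta(v)$. The claim follows.

At the root we get $y_1(j)\le y_2(j)\le y_2(j-1)+p$ for all $j$. Thus $M_1$ and $M_2$ have no collision if they follow this traversal, starting at times $0$ and $p$. Let $M_3$ follow the opposite traversal. There are at most two collisions by Lemma~\ref{lem:opposite}, and Lemma~\ref{lem:repair} completes the proof.
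\end{proof}

For more machines we look for traversals with few collisions. A machine moving down a path can serve each side subtree either on the way down or on the way back. The next lemma makes these choices at random so that the arrival times are well spread at all scales at once, for several machines simultaneously. The procedure {\tt Mark} in its proof is a greedy expansion of a uniform random number, similar to the expansions studied by R\'enyi \cite{Re}.

\begin{lemma}\label{lem:spread}
Let $L\ge0$ be an integer. For each of at most $m$ indices $i$, let $w_i(1),\dots,w_i(r)\ge1$ be rational weights with sum at most $2^L$. One can sample in expected polynomial time a random set $U\subseteq\{1,\dots,r\}$ such that the sums $X_i(s)=\sum_{s'\in U,\,s'<s}w_i(s')$ satisfy
\[
\sum_{s=1}^r\ \sup_{z\in\mathbb R}\ \Pr\bigl(|X_i(s)-z|\le w_i(s)\bigr)\le72m(L+1)\qquad\text{for every }i.
\]
\end{lemma}

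\begin{proof}
Give each index $i$ three bins at each level $h=0,\dots,L$. The \emph{weight} of a bin of $i$ is the total $w_i$-weight of the items in it. A bin of level $h$ is \emph{closed} once its weight reaches $2^h$.

Scan the items $s=1,\dots,r$. For each $i$ let $h_i(s)$ be the least level $h$ such that $2^h\ge w_i(s)$ and $i$ has an open bin of level $h$. It exists because the three bins of level $L$ are never all closed. Choose $i$ maximizing $w_i(s)/2^{h_i(s)}$, and put $s$ into an open bin of $i$ of level $h_i(s)$. A bin of level $h$ always has weight less than $2^{h+1}$. Therefore, for every $i$,
\begin{equation}\label{eq:bins}
\sum_s\frac{w_i(s)}{2^{h_i(s)}}\le\sum_s\max_k\frac{w_k(s)}{2^{h_k(s)}}\le6m(L+1).
\end{equation}

Define the \emph{size} of a bin of level $h$ as the larger of $2^h$ and its final weight. The size lies in $[2^h,2^{h+1})$. Apply the following procedure independently for each $i$, and let $U$ consist of the items in the marked bins.

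\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}
\textbf{Procedure {\tt Mark}.}
\begin{enumerate}
\item Draw $Y$ uniformly from $[0,A)$, where $A=2^{L+2}$. The initial remainder is $Y_{L+1}=Y$.
\item \textbf{For} $h=L,\dots,0$, examine the three bins of level $h$ in a fixed order. As long as the remainder is at least the size of the next bin, mark that bin and subtract its size. Let $Y_h$ be the remainder after level $h$.
\end{enumerate}
\end{minipage}}
\end{center}

The sizes are rational, so $Y$ can equivalently be drawn from a finite grid. By downward induction, $Y_h<2^{h+1}$. Indeed, either $Y_h$ is less than the size of a bin of level $h$, or all three bins were marked and $Y_h<2^{h+2}-3\cdot2^h$.

The marks at levels $h,\dots,L$ divide the range $[0,A)$ of $Y$ into intervals. Let $K_h$ be their number, with $K_{L+1}=1$. Level $h$ cuts each of the previous intervals into pieces, all of which except the last have length at least $2^h$. So $K_h\le K_{h+1}+A/2^h$, which gives $K_h\le2A/2^h$.

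Fix $i$ and $s$. Put $w=w_i(s)$ and $h=h_i(s)$, and let $h_0\le h$ be the least level with $2^{h_0}\ge w$. Then $2^{h_0}<2w$. Condition on the marks of all the other indices, and restrict the variable $Y$ of index $i$ to one of its $K_h$ intervals. The sum $X_i(s)$ then has three parts.
\begin{itemize}
\item The bins of other indices, and the bins of $i$ of level at least $h$, contribute a constant.
\item The bins of $i$ of levels $h_0,\dots,h-1$ were closed before $s$ was scanned. All their items precede $s$, and their sizes equal their weights. They contribute $Y_h-Y_{h_0}$.
\item The bins of $i$ of lower levels contribute between $0$ and $Y_{h_0}$.
\end{itemize}
On the chosen interval $Y-Y_h$ is constant, and $Y_{h_0}<4w$. So $X_i(s)-Y$ varies by at most $4w$ there, and the event $|X_i(s)-z|\le w$ confines $Y$ to a subinterval of length at most $6w$. The probability of this event is thus at most $6wK_h/A\le12w/2^h$. Now sum over $s$ and use \eqref{eq:bins}.
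\end{proof}

We return to the instance. Lengthen every operation shorter than $p/n$ to $p/n$. This increases each load by at most $p$, and a feasible schedule for the new instance yields one for the old. Let each machine follow its traversal from time $0$ without waiting.

\begin{definition}
The \emph{window} of a machine at a node $v$ is the interval from its first arrival at $v$ to its last departure from $v$. Two machines \emph{meet} at $v$ if their windows at $v$ overlap.
\end{definition}

The window at $v$ depends only on the choices at the proper ancestors of $v$. Machines that meet at a node also meet at its parent, and the collisions are exactly the meetings at leaves.

Let $a_1,\dots,a_{r+1}$ be a downward path, and let the \emph{side node} $u_s$ be the child of $a_s$ other than $a_{s+1}$. A machine serves $u_s$ \emph{early} if it does so before $a_{s+1}$, and \emph{late} otherwise. A \emph{team} is a set of machines divided into two groups. It moves \emph{in step} at a node if all machines of one group make the same choice there and all machines of the other group make the opposite choice. Put $L=\lceil2\log_2\nu\rceil$.

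\begin{lemma}\label{lem:path}
Let the machines be partitioned into teams, and let their windows at $a_1$ be fixed. Suppose that the choices of one team at $a_1,\dots,a_r$ are given. In expected polynomial time one can find choices in step for the other teams such that machines of different teams meet at no more than $436m^3(L+1)$ side nodes.
\end{lemma}

\begin{proof}
Let $w_i(s)$ be the time $M_i$ needs to go from $a_s$ to $u_s$, serve the subtree of $u_s$ and return. In units of $p/n$ these weights are at least $1$, and their sum is at most $n\nu\le2^L$. Apply Lemma~\ref{lem:spread} independently to each of the other teams. One group of the team serves $u_s$ early when $s\in U$, and the other group when $s\notin U$. Write $C=72m(L+1)$.

Consider $M_i$ and $M_k$ from different teams, where the team of $M_i$ is random, and condition on the choices of $M_k$. Let $f_i(s)$ be the arrival time of $M_i$ at $a_1$ plus the sum of $w_i(s')$ over the indices $s'<s$ that it serves early. Define $f_k(s)$ likewise, and put $\Delta(s)=f_i(s)-f_k(s)$. Then $\Delta(s)$ is $\pm X_i(s)$ plus a non-random number. Say that $s$ is of \emph{type 1} if $|\Delta(s)|\le w_i(s)$, and of \emph{type 2} if $|\Delta(s)-w_k(s)|\le w_i(s)$. The expected number of indices of each type is at most $C$.

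The first arrival times of the two machines at $a_s$ differ by $\Delta(s)$. So if both serve $u_s$ early and meet there, then $-w_i(s)\le\Delta(s)\le w_k(s)$. If such an $s$ is of neither type, then
\[
\Delta(s)>0>\Delta(s)+w_i(s)-w_k(s)=\Delta(s+1).
\]
Between any two such sign changes there is an index $s'$ with $\Delta(s')<0\le\Delta(s'+1)$. It is of type 1, because $\Delta(s'+1)\le\Delta(s')+w_i(s')$. Hence the expected number of meetings with both machines early is at most $3C+1$. Reversing time gives the same bound when both are late.

The side nodes served early by $M_i$ and late by $M_k$ are visited by these machines in opposite orders. By Lemma~\ref{lem:opposite} they account for at most one meeting, and the same holds with the roles exchanged. Altogether the pair has at most $6C+4\le436m(L+1)$ meetings in expectation. There are fewer than $m^2/2$ pairs. By Markov's inequality a sample satisfies the lemma with probability at least $1/2$, and we repeat until it does.
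\end{proof}

We now merge groups of machines in pairs. Each round of merging costs a factor $Z=220m^5(L+1)$, except the last.

\begin{lemma}\label{lem:merge}
Let $q\ge1$ and let the windows at a node $v$ be fixed. Suppose that the machines are partitioned into $2^q$ groups, some possibly empty, so that no two machines of the same group meet at $v$. Then the choices in the subtree of $v$ can be made so that it contains at most $m^2Z^{q-1}$ collisions.
\end{lemma}

\begin{proof}
Machines of the same group meet nowhere below $v$. If $q=1$, give the two groups opposite traversals of the subtree and apply Lemma~\ref{lem:opposite}.

Let $q\ge2$, and pair the groups into $2^{q-1}$ teams. We maintain a \emph{frontier}, initially $\{v\}$. This is a set of nodes whose subtrees partition the leaves below $v$. At the nodes of the subtree that lie strictly above the frontier, all choices have been made and every team moves in step. Thus the two groups of a team visit the frontier nodes in opposite orders. By Lemma~\ref{lem:opposite}, two machines of the same team meet at no more than one frontier node.

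Suppose that two machines of the same team meet at an inner frontier node $a_1$. Make any choice in step for their team at $a_1$. The two machines meet at no more than one child of $a_1$. Let $a_2$ be that child, or either child if there is none. Continue in this way until reaching a node $a_{r+1}$ that is a leaf or at which the two machines do not meet. Make the choices of the other teams along this path by Lemma~\ref{lem:path}, and replace $a_1$ in the frontier by $u_1,\dots,u_r,a_{r+1}$.

After this step the two machines meet at no inner frontier node, and this remains so. The process therefore stops after fewer than $m^2/2$ steps. Unless no step was made, every final frontier node is a side node or the last node of one of the paths. So the number of final frontier nodes with any meeting is at most
\[
\frac{m^2}2\bigl(436m^3(L+1)+1\bigr)+\frac{m^2}2\le Z,
\]
where the last term counts the meetings within teams.

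Below a frontier node without meetings, arbitrary choices give no collisions. A leaf has at most $m^2$ collisions. At an inner frontier node no two machines of the same team meet, so the induction hypothesis applies with the teams as groups and gives at most $m^2Z^{q-2}$ collisions.
\end{proof}

\begin{theorem}\label{theo:upper}
For every instance on a tree with $m,n\ge2$, a feasible schedule of makespan at most
\[
\ell_{\max}+T^*+2m^2\bigl(880m^5\log_2\nu\bigr)^{\lceil\log_2m\rceil-1}p
\]
can be built in expected polynomial time. In particular, the excess is $O(p\log\nu)$ for four machines.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:merge} at the root, with $q=\lceil\log_2m\rceil$ and at most one machine in each group. The draft has makespan at most $\ell_{\max}+p+T^*$ and at most $m^2Z^{q-1}$ collisions. Apply Lemma~\ref{lem:repair} and note that $L+1\le4\log_2\nu$. Every use of Lemma~\ref{lem:path} fixes the choices at a new inner node, so there are fewer than $n$ such uses.
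\end{proof}

\section{A lower bound for four machines on a tree}\label{sec:lower}

We construct a long path with side branches of rapidly growing load. Whichever branches the four machines serve on the way out, one machine will repeatedly have to overtake another inside a branch. We first isolate this fact as a finite game.

A \emph{position} is a pair $(\fE,\fL)$ of linear orders on $\{1,2,3,4\}$, written from bottom to top. A \emph{move} ranks the four machines, and may declare the lowest-ranked one \emph{empty}. A \emph{reply} makes each machine either early or late. The reply is \emph{smooth} if the ranking agrees with $\fE$ on the early machines and with $\fL$ on the late machines. After a smooth reply, the non-empty early machines are moved to the top of $\fE$, and the non-empty late machines to the top of $\fL$, keeping their relative order. The rules are symmetric under exchanging early with late and $\fE$ with $\fL$.

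\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|c|c|c|}
\hline
Move&1&2&3&4&5&6\\ \hline
Machines&$2,3,4,1$&$1,4,3,2$&$1^*,2,3,4$&$3,4,2,1$&$3,1,2,4$&$3,4,2,1$\\ \hline
\end{tabular}
\caption{Six moves. Machines are listed by increasing rank, and the star marks an empty machine.}
\label{table:moves}
\end{table}

\begin{lemma}\label{lem:game}
There is no position from which all six moves of Table~\ref{table:moves} can be answered smoothly.
\end{lemma}

\begin{proof}
Suppose that all six replies are smooth. Call a pair of machines \emph{opposed} if $\fE$ and $\fL$ order it differently. If a reply separates two non-empty machines, they are opposed afterwards. If it keeps them together, their relative order changes in neither $\fE$ nor $\fL$.

\emph{All pairs are opposed after moves 2, 4 and 5.} Moves 1 and 2 have opposite rankings. A pair that is not opposed after move 2 was kept together in both, and its common order in $\fE$ and $\fL$ agreed with both rankings. This is impossible. Pairs within $\{2,3,4\}$ remain opposed from then on. Machine 1 does not rise in move 3, so after that move each machine $k\ne1$ is above it in at least one order. If $k$ is above 1 in both orders, the reply to move 4 separates them, since 1 has the highest rank there. So all pairs are opposed after move 4, and hence after move 5.

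\emph{The reply to move 4 separates machines 1 and 2.} Otherwise, by symmetry, both are late, so 2 is below 1 in $\fL$ after move 3. Then 2 was early in move 3 and was already below 1 in $\fL$ before it. Since 2 has the highest rank in move 2, it was early in that move as well, and went to the top of $\fE$. In move 3 machines 3 and 4 outrank 2, so both were late. Thus after move 3 they are above 1 in $\fL$, with 3 below 4. Being opposed, they have 4 below 3 in $\fE$. In move 4 neither can be late, because 1 outranks them. Nor can both be early, because 4 outranks 3. This is a contradiction.

By symmetry, let 2 be early and 1 late in move 4. Afterwards 2 is at the top of $\fE$, machine 1 is at the top of $\fL$, and $\fL$ is the reverse of $\fE$. So $\fE$ is $(1,3,4,2)$ or $(1,4,3,2)$. When $\fL$ is the reverse of $\fE$, a smooth reply splits the ranks, read along $\fE$, into an increasing subsequence (early) and a decreasing one (late).

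In move 5 the ranks read $(2,1,4,3)$ or $(2,4,1,3)$, respectively. The first sequence has no such splitting. The second has only the splitting into $(2,3)$ and $(4,1)$. It makes machines 1 and 2 early and gives $\fE=(4,3,1,2)$. In move 6 the ranks then read $(2,1,4,3)$, and there is no smooth reply.
\end{proof}

An overtaking may cost nothing if it happens exactly between two operations of the slower machine. The marker jobs in the construction below ensure that the machines cannot keep such timing without idling.

\begin{theorem}\label{theo:lower}
For all integers $m\ge4$ and $K\ge1$ there is an instance on a tree with $\log\nu=O(K)$ whose excess is at least $(K/4-4)\,p/151^4$. Hence the largest excess on trees with $\nu\le N$ is $\Omega(p\log N)$.
\end{theorem}

\begin{proof}
It suffices to take $m=4$.

\emph{The instance.} Put $p=151^4$ and $S=150K$. Every edge has length $Kp$. Take a path $(v_0,v_1,\dots,v_{S+1})$. For $s=1,\dots,S$, \emph{branch $s$} consists of a node $u_s$ adjacent to $v_s$ and of leaves $z_{s1},\dots,z_{s4}$ adjacent to $u_s$. Assign the six moves of Table~\ref{table:moves} to the branches periodically. Let $\rho_k(s)\in\{1,2,3,4\}$ be the rank of machine $k$ in the move of branch $s$. If $k$ is empty in that move, put $\rho_k(s)=0$ instead and omit the leaf $z_{sk}$. Define
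\[
\Lambda=T^*+2Sp,\qquad w_k(s)=\rho_k(s)\,10^s\Lambda,\qquad r_k=151^{k-1}.
\]
There are four kinds of jobs.
\begin{itemize}
\item The leaf $z_{sk}$ has $w_k(s)/p$ jobs. Each has a \emph{long} operation of length $p$ on $M_k$ and \emph{short} operations of length $\varepsilon$ on the other machines. Here $1/\varepsilon$ is the total number of jobs of this kind.
\item The node $u_s$ has one \emph{marker} job, with processing times $(r_1,r_2,r_3,r_4)$.
\item Each of $v_1,\dots,v_S$ has one job with zero processing times.
\item The node $v_{S+1}$ has the least positive number of jobs, with operations of length at most $p$, needed to make all four loads equal.
\end{itemize}
Then $\bar R=\ell_{\max}+T^*$. Also $T^*/p=O(K^2)$ and $n=O(K^210^S)$, so $\log\nu=O(K)$.

Consider a feasible schedule of makespan $R$. We may assume that $R\le\bar R+K$. Then every machine crosses every edge exactly twice. It goes out to $v_{S+1}$ and back, visits each leaf once, and serves each branch either on the way out (early) or on the way back (late). Call a moment of $[0,R]$ \emph{spare} for a machine if the machine is idle or performs a short operation. Each machine has at most $R-\bar R+1$ spare time. Outside its stay at $v_{S+1}$, it spends at most $T^*+Sp+K+1\le\Lambda$ on everything other than long operations.

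\emph{The schedule as a play of the game.} Let $f_i(s)$ be the sum of $w_i(s')$ over the branches $s'<s$ that $M_i$ serves early. Then $f_i(s)<\frac49\,10^s\Lambda$. If $i\ne k$ and $f_i(s)$, $f_k(s)$ are not both zero, the last branch contributing to either of them shows that
\begin{equation}\label{eq:margin}
|f_i(s)-f_k(s)|>5\Lambda.
\end{equation}
Let $\fE_s$ order the machines by $f_i(s)$, with ties broken by index. Define $\fL_s$ in the same way from the late branches. If the reply at branch $s$ is smooth, then $(\fE_{s+1},\fL_{s+1})$ arises from $(\fE_s,\fL_s)$ by the rules of the game.

By Lemma~\ref{lem:game}, each period of six branches contains a branch $s$ with a non-smooth reply. Thus two machines $M_i$ and $M_k$ serve it on the same pass, say early, with $\rho_k(s)>\rho_i(s)$ and $f_k(s)\le f_i(s)$. Select one such violation in each period. The case $f_i(s)=f_k(s)=0$ occurs at most once for each of the 12 combinations of an unordered pair and a pass, because $f_k(s+1)>0$. Divide the branches into $K$ consecutive \emph{sections} of 25 periods each. At least $K-12$ sections are free of this case, and we consider only those.

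\emph{Each violation forces an encounter.} Machine $M_k$ reaches $z_{sk}$ by time $f_k(s)+\Lambda$ and stays there at least until $f_k(s)+w_k(s)$. The stay of $M_i$ at $z_{sk}$ lies within $[f_i(s),f_i(s)+w_i(s)+\Lambda]$. By \eqref{eq:margin} and the inequality $w_k(s)-w_i(s)\ge10^s\Lambda$, the stay of $M_i$ is contained in the stay of $M_k$.

At some instant of the stay of $M_i$, machine $M_k$ is not in the interior of a long operation. Otherwise the whole stay would lie inside a single long operation, and $M_i$ could not perform its short operation on that job. Call this instant an \emph{encounter}. At an encounter both machines are at the same leaf, and neither is in the interior of a long operation. For a violation on the late pass, reversing time gives the same conclusion.

\emph{Each section costs spare time.} Among the 25 encounters of a section, three involve the same pair $M_i,M_k$ on the same pass. They take place in different branches. Let $t<t'<t''$ be their times. During $[t,t'']$, the travel time of $M_i$ and its time on long operations are multiples of $p$. It processes some number $a_i$ of marker jobs, and $1\le a_i\le150$, since it serves the whole branch of the middle encounter and stays within the section. The rest of the interval is spare time $\sigma_i$. The same holds for $M_k$, so
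\[
a_ir_i+\sigma_i\equiv t''-t\equiv a_kr_k+\sigma_k\pmod p.
\]
If, say, $i<k$, then $0<a_ir_i<a_kr_k<p$. Hence $\sigma_i-\sigma_k$ is a non-zero integer, and $\sigma_i+\sigma_k\ge1$.

A machine is in at most one section at a time, so no spare time is counted twice. Summing over the sections gives $4(R-\bar R+1)\ge K-12$, that is, $R-\bar R\ge K/4-4$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The classical estimate \eqref{eq:greedy} has an analogue with routing for two machines on any network and for three machines on a tree, and in neither case for more. For larger fixed $m$ the worst excess is polylogarithmic in $\nu$ on trees and of order $p\sqrt n$ on cycles. For the random instances of Theorem~\ref{theo:random}, the excess is zero with probability tending to one on any network. We have not tried to optimize the constants. The following questions remain.

\medskip

\textbf{Problem 1.} Is the excess on trees $O(p\log n)$ for every fixed $m$? Our upper bound has a higher power of the logarithm for $m\ge5$, and it involves $\nu$ in place of $n$.

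\textbf{Problem 2.} Is the excess on chains bounded by $f(m)p$? The construction of Section~\ref{sec:lower} relies on side branches.

\textbf{Problem 3.} What is the best dependence on $m$ in Theorem~\ref{theo:general}, and how fast may $m$ grow with $n$ in Theorem~\ref{theo:random}?

\end{document}
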